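# Which Regularizers Preserve Coverage under Covariate Shift?

Claude

*Autonomous unpublished manuscript*

## Abstract

We study regularized quantile regression as a way to build prediction sets under an unknown covariate shift. The LR-QR method of Joshi et al. (2025) retains target coverage with a penalty that sees only the source and target distributions of the threshold function. Under mild regularity, we determine all penalties of this kind that retain coverage. They are the nonincreasing functions of an explicit order, built from the quantile function of the threshold and from its ROC curve as a classifier between the two domains. For example, rewarding the AUC preserves coverage, while penalizing the discrepancy between domains does not. We then show that no nonconstant penalty of this kind gives exact coverage, and we find the most precise one. At equal shrinkage, unlimited target data inside a penalty reduces the worst-case coverage error by a factor of exactly $2\sqrt2$. Replacing the minimization by a fixed-point equation removes the error altogether. Finally, for a clipped version of the AUC penalty, we bound the finite-sample coverage loss at rate $d\log N/N$, where $d$ is the number of features and $N$ is the unlabeled sample size. The bound needs no conditions on the features or the scores.

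## 1 Introduction

Conformal prediction turns a score $S(x,y)$ into prediction sets $\{y:S(x,y)\le h(x)\}$ by calibrating a threshold $h$ on labeled data (Vovk et al., 2005). Under covariate shift, the calibration data come from a source distribution $\mathbb P_1$, while coverage is required under a target $\mathbb P_2$ with a different feature marginal. The two are linked by an unknown likelihood ratio $r$.

If $h$ is fitted by quantile regression over a linear class containing $r$, the first-order conditions give target coverage at the population level (Jung et al., 2023; Gibbs et al., 2025). A class rich enough to contain $r$ usually needs regularization, and ordinary penalties break this guarantee. Joshi et al. (2025) found one that does not. Their LR-QR method penalizes the angle between $h$ and $r$. Up to a constant, this penalty can be computed from the values of $h$ on unlabeled source and target points, so $r$ never has to be fitted.

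LR-QR is a single example, and its authors close by asking for other penalties and for the most precise one. We study the whole family to which it belongs:

<p align="center"><em>Among all penalties that see only the source and target distributions of the threshold, exactly which ones preserve coverage?</em></p>

Our results are as follows.

- **A characterization.** A penalty preserves coverage if and only if it is nonincreasing for an explicit order on pairs of distributions (Theorem 1). For rank-based penalties, the condition is that a better ROC curve is never penalized more.
- **The limits of precision.** Only constant penalties give exact coverage, even for arbitrarily mild shifts (Theorem 3). We find the sharp trade-off between shrinkage and coverage error, and a penalty that attains it (Theorem 4).
- **A way around these limits.** A ridge penalty whose center solves a fixed-point equation uses the same kind of information, yet is exact at every regularization strength (Proposition 6).
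- **A fast finite-sample rate.** For a clipped AUC penalty, estimating the penalty from $N$ unlabeled points per domain costs $O(d\log N/N)$ in coverage (Theorem 7). The corresponding term in the LR-QR guarantee has order $N^{-1/4}$.

Section 2 sets up the problem, Section 3 explains the main ideas, and Section 4 states the results. The appendix contains the proofs.

### 1.1 Related work

Weighted conformal prediction (Tibshirani et al., 2019) uses a known ratio, and doubly robust methods use an estimated one (Qiu et al., 2023; Yang et al., 2024). Recent work sharpens the guarantees for known, estimated and clipped ratios (Isaev et al., 2026; Pournaderi, 2026; Wang and Goel, 2026). These papers study how to reweight calibration scores.

Closest to us are Joshi et al. (2025) and Gibbs et al. (2025). The latter show that, in regularized quantile regression, the coverage error under a shift is governed by the derivative of the penalty in the direction of that shift. The former make this derivative have a favorable sign, by rescaling the least-squares ratio objective of Kanamori et al. (2009). A penalty linear in $h$ is used for a similar one-sided purpose in conservative Q-learning (Kumar et al., 2020). We know of no earlier characterization of the penalties that work, and no lower bound that applies to all of them.

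We borrow several ideas. That $r$ has the best ROC curve is the Neyman–Pearson lemma, which underlies AUC maximization (Clémençon et al., 2008). Monotonicity along a segment toward the truth is familiar for scoring rules (Nau, 1985). Lemma 8 is a version of the subgradient criterion for monotonicity of Clarke et al. (1993). The proof of Theorem 3 is inspired by sticky particle dynamics (Brenier and Grenier, 1998). Proposition 6 adapts to quantiles the fact that least-squares imputation is consistent when the importance weights are linear in the features (Robins et al., 2007; Kline, 2011).

## 2 Problem formulation

### 2.1 Preliminaries and notations

Fix $\alpha\in(0,1/2]$, and let $\ell_\alpha(c,s)=\alpha(c-s)_++(1-\alpha)(s-c)_+$ be the pinball loss. A *shift* consists of a feature space $\mathcal X$, a source marginal $\mathbb P_{1,X}$, and a bounded function $r\ge0$ with $\mathbb E_1r=1$. The target marginal is $r\,d\mathbb P_{1,X}$, and the law of $Y\mid X$ is the same in both domains. Subscripts $1$ and $2$ refer to the source and the target.

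An *instance* consists of a shift, a bounded real score $S$ with continuous conditional distribution functions, and a linear class $\mathcal H$ of bounded functions containing $1$ and $r$. In population statements, we identify functions that agree almost surely. Define
$$L(h)=\mathbb E_1\ell_\alpha(h(X),S),\qquad \pi_h(x)=\mathbb P[S\le h(x)\mid X=x],$$
$$\operatorname{gap}(h)=\mathbb P_2[S\le h(X)]-(1-\alpha).$$
The derivative of $L$ at $h$ in a direction $g$ is $\mathbb E_1[g(\pi_h-(1-\alpha))]$. In particular,
$$\operatorname{gap}(h)=\frac{d}{dt}\Big|_{t=0}L(h+tr).\tag{1}$$

The *profile* of $h$ is the pair $z=(\mu,\nu)$ of laws of $h(X)$ under $\mathbb P_1$ and $\mathbb P_2$. The possible profiles are the pairs of compactly supported laws on $\mathbb R$ for which $\bar r=d\nu/d\mu$ exists and is bounded. Note that $\bar r(h)=\mathbb E_1[r\mid h]$. A sequence of profiles *converges* if both laws converge weakly and their supports stay in a bounded set.

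Let $Q:(0,1)\to\mathbb R$ be the nonincreasing quantile function of $\mu$. The *ROC curve* of the profile is
$$\rho(u)=\int_0^u\bar r(Q(s))\,ds .$$
This is the target probability of the top $u$-fraction of source points, ranked by $h$ with ties broken at random. The AUC is $\int_0^1\rho$.

### 2.2 Problem statement

A *regularizer* is a real function $R$ of the profile. We also write $R(h)$ when the shift is clear. Thus $R$ may use every projection $\mathbb E_1[r\,\phi(h)]$ of the likelihood ratio along the threshold, and nothing else about $r$. The LR-QR regularizer is[^1]
$$R_{\rm LR}(h)=\min_{\beta\ge0}\big\{\beta^2\,\mathbb E_1h^2-2\beta\,\mathbb E_2h\big\}=\min_{\beta\ge0}\mathbb E_1(\beta h-r)^2-\mathbb E_1r^2 .$$

[^1]: Joshi et al. minimize over $\beta\in\mathbb R$, and their coverage argument uses positivity of the optimal $\beta$. We build the sign into the definition.

We consider the problem
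$$\min_{h\in\mathcal H}\ L(h)+\lambda R(h).\tag{2}$$
Call $R$ *safe* if $\operatorname{gap}(h)\ge0$ for every instance, every $\lambda>0$, and every minimizer $h$ of (2). Call it *exact* if $\operatorname{gap}(h)=0$ in all these cases. Our goal is to describe these two classes.

For the converse results, we ask that $R$ be *regular*, which means two things:

1. $R$ is continuous at every profile with atomless $\mu$.
2. For each shift and each finite-dimensional class of bounded functions, there is a $C$ such that $R(h)\ge-C(1+\|h\|_\infty)$ on that class.

Both $R_{\rm LR}$ and $-\mathrm{AUC}$ are regular. No differentiability or convexity is assumed.

## 3 Algorithmic principles

### 3.1 Our approach

**Moving along the likelihood ratio.** Suppose that $R(h+tr)\le R(h)$ for all $t\ge0$. At a minimizer of (2), the loss $L$ then cannot decrease in the direction $r$, so (1) gives coverage. LR-QR has this property: with $\beta_t=\beta/(1+t\beta)$,
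$$\beta_t(h+tr)-r=\frac{\beta h-r}{1+t\beta}.$$
The task is therefore to understand how a profile can change when a multiple of $r$ is added.

**The threshold as a domain classifier.** Adding $tr$ raises $h$ most where target points are most common. It turns out that this improves the whole ROC curve. The old and new ROC curves also bound how the quantiles of $h$ can move. Theorem 1 shows that there are no other constraints.

**What a profile cannot see.** View each $x$ as a particle with position $h(x)$ and velocity $r(x)$. The profile records only the mass and the momentum at each position. We may therefore split a particle into faster and slower parts, or merge particles that collide, without changing $R$. Our negative results combine these invisible moves with the motion $h\mapsto h+tr$.

**Replacing the minimization with a fixed point.** The derivative of the ridge penalty $\mathbb E_1(h-m)^2$ in the direction $r$ is $2\,\mathbb E_2[h-m]$. It vanishes at the constant center $m=\mathbb E_2h$. Substituting this center into the objective would spoil the identity, because the center would be differentiated too. We can instead minimize with $m$ held fixed, and then solve for $m$.

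### 3.2 Algorithm: quantile regression with a clipped AUC penalty

Suppose we have three independent i.i.d. samples: $n_1$ labeled source points, $n_2$ unlabeled target points $X'_j$, and $n_3$ unlabeled source points $X''_k$. For $\omega>0$, let $[x]_\omega=\max\{-\omega,\min\{x,\omega\}\}$ and
$$\hat R(h)=-\frac1{n_2n_3}\sum_{j,k}\big[h(X'_j)-h(X''_k)\big]_\omega .$$
As $\omega\to0$, the quantity $\hat R/\omega$ tends to one minus twice the empirical AUC. We combine this penalty with the augmented fit of Gibbs et al. (2025).

> **Algorithm 1.**
> **Input:** the three samples, a finite-dimensional class $\mathcal H$, and $\lambda,\omega>0$.
> 1. For a test feature $x$ and a candidate label $y$, append $(x,y)$ to the labeled sample.
> 2. Let $\hat h_{x,y}$ minimize $\frac1{n_1+1}\sum_{i=1}^{n_1+1}\ell_\alpha(h(X_i),S_i)+\lambda\hat R(h)$ over $\mathcal H$. Break ties by a measurable rule that is symmetric in the $n_1+1$ labeled points.
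>
> **Return:** $\hat C(x)=\{y:S(x,y)\le\hat h_{x,y}(x)\}$.

The objective is bounded below and piecewise linear with finitely many pieces, so a minimizer exists.

## 4 Theoretical results

### 4.1 Infinite sample setting

Let $z$ and $\tilde z$ be profiles with quantile functions $Q,\tilde Q$ and ROC curves $\rho,\tilde\rho$. We write $z\preceq\tilde z$ if there are $t\ge0$ and a bounded probability density $v$ on $(0,1)$ such that
$$\tilde Q=Q+tv\ \text{ a.e.},\qquad \rho(u)\le\int_0^uv\le\tilde\rho(u)\quad\text{for all }u.\tag{3}$$
In words, every quantile moves up, and the normalized cumulative increase lies between the two ROC curves. The case $t=0$ says that $\mu=\tilde\mu$ and $\rho\le\tilde\rho$.

**Theorem 1 (Main result: characterization of safe regularizers).** *Consider the following statements.*

*(a) $R(\tilde z)\le R(z)$ whenever $z\preceq\tilde z$.*

*(b) $R(h+tr)\le R(h)$ for every shift, every bounded $h$, and every $t\ge0$.*

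*(c) $R$ is safe.*

*Then (a) implies (b). Statement (b) implies (c), and also gives coverage at every local minimizer of (2). If $R$ is regular and safe, then (a) holds for all pairs $z,\tilde z$ at which $R$ is continuous. In particular, the three statements are equivalent for continuous regular $R$.*

The proof is in Appendix B. For common families of penalties, the condition becomes explicit.

**Corollary 2.** *Let $R$ be regular.*

*(i) If $R$ depends only on the ROC curve, it is safe if and only if it is nonincreasing in the pointwise order of ROC curves.*

*(ii) Suppose $R(h)=\mathbb E_1F(h)-\mathbb E_2G(h)$, with $F,G$ Lipschitz and continuously differentiable. Then $R$ is safe if and only if $G'\ge0$ and, for some constant $k\ge0$,*
$$F'\le2k\sqrt{G'}-k^2 .$$

*(iii) If $R(\mu,\nu)>R(\mu,\mu)$ for some atomless $\mu$ and some $\nu$ stochastically larger than $\mu$, then $R$ is not safe.*

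By (i), one may reward the AUC, a partial AUC, or the one-sided Kolmogorov–Smirnov statistic of the threshold. Part (ii) describes the penalties that are plain sample averages, with no auxiliary parameter such as $\beta$. By (iii), domain invariance in the style of Ganin and Lempitsky (2015) is unsafe when imposed on the threshold. For instance, penalizing a Wasserstein distance between $\mu$ and $\nu$ can cause undercoverage.

A safe regularizer may overcover. An oracle could avoid this by penalizing the distance from $h$ to the span of $r$, but that distance involves $\mathbb E_1r^2$, which the profile does not reveal. The next result shows that there is no substitute.

**Theorem 3 (No exact regularizer).** *Fix $B>1$. Suppose $R$ is regular, and exact on all instances with $1/B\le r\le B$. Then $R$ takes a single value on all of its continuity points with $1/B\le\bar r\le B$.*

The proof is in Appendix C. To measure how close to exact a regularizer can be, we compare its effect on coverage with the shrinkage it provides.

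For $\chi>0$, the *sensitivity* $\Delta_\chi(R)$ is the supremum of $|\operatorname{gap}(h)|/\lambda$ over instances with $\operatorname{Var}_1(r)\le\chi^2$, over $\lambda>0$, and over minimizers $h$ of (2). Let $Z$ be a random sign. We say that $R$ has *strength at least* $\kappa$ if there is a $\sigma>0$ such that, in the absence of shift,
$$R(c+\sigma Z)-R(c)\ge\kappa\sigma\qquad\text{for all }c\in\mathbb R .$$
Thus strength is the price charged for pure noise in the threshold. The standard deviation $\operatorname{sd}_1(h)$ has strength one and ignores the target.

**Theorem 4 (The most precise regularizer).** *Let $0<\chi\le1$. Let $R$ be regular, continuous at all profiles $(\mu,\mu)$, and of strength at least one.*

*(i) If $R$ does not depend on $\nu$, then $\Delta_\chi(R)\ge\chi$. Equality holds for $R=\operatorname{sd}_1$.*

*(ii) In general, $\Delta_\chi(R)\ge\chi/(2\sqrt2)$. Equality holds for $R^\star(h)=\operatorname{sd}_1(h)f(w)$, where*
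$$w=\frac{\mathbb E_2h-\mathbb E_1h}{\chi\operatorname{sd}_1(h)},\qquad f(w)=\begin{cases}\sqrt{1-w^2}-\dfrac{|w|}{2\sqrt2},&|w|\le1/\sqrt3,\\[2mm]\dfrac1{2\sqrt2\,|w|},&|w|>1/\sqrt3,\end{cases}$$
*and $R^\star(h)=0$ for constant $h$.*

The proof is in Appendix D. The lower bound allows $R$ to know the whole target law of $h$, yet the optimal regularizer uses only its mean. When there is no shift, $R^\star$ coincides with $\operatorname{sd}_1$. If one-sided coverage is required, $R^\star-\chi\,\mathbb E_1h/(2\sqrt2)$ has its gap in $[0,\lambda\chi/\sqrt2]$ on the same instances.

Theorems 3 and 4 take a worst case over $\lambda$, and their counterexamples use small $\lambda$. The next result applies at each $\lambda$ separately. Call $R$ *differentiable at $z$* if there are bounded measurable functions $a,b$ such that
$$\frac d{dt}\Big|_{t=0}R(h+tg)=\mathbb E_1[a(h)g]-\mathbb E_2[b(h)g]$$
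for every shift, every $h$ with profile $z$, and every bounded $g$.

**Proposition 5 (Unavoidable overcoverage).** *Suppose $R$ satisfies statement (b) of Theorem 1. Let $h$ be a stationary point of (2) such that $R$ is differentiable at the profile of $h$. Then $b\ge0$ $\nu$-almost everywhere, and*
$$\operatorname{gap}(h)\ge\lambda\,\mathbb E_1\big[b(h)\operatorname{Var}_1(r\mid h)\big].\tag{4}$$
*Equality holds if $R$ depends only on the ROC curve. If $\mathcal H$ contains all bounded functions, the right-hand side of (4) equals*
$$\mathbb E_1\big[\operatorname{sd}_1(\pi_h\mid h)\,\operatorname{sd}_1(r\mid h)\big].$$

The proof is in Appendix E. The last expression multiplies the unexplained variation in conditional coverage by the unexplained variation in the likelihood ratio. Products of this type are upper bounds for doubly robust methods, but here the product is a lower bound. Wherever the penalty makes conditional coverage vary along a level set of $h$, precision requires $h$ to nearly determine $r$.

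Rank-based penalties attain (4). LR-QR, for which $b=2\beta$, exceeds it by $2\lambda\beta\,\mathbb E_1(\bar r(h)-\beta h)^2$.

These obstructions disappear if we give up on minimizing a single objective. Let $\mathcal K\subseteq\mathcal H$ be a subspace containing the constants. For $m\in\mathcal K$, define
$$h_m=\arg\min_{h\in\mathcal H}\ L(h)+\lambda\,\mathbb E_1(h-m)^2 .$$
We look for a center $m$ such that
$$\mathbb E_2[g\,(h_m-m)]=0\qquad\text{for all }g\in\mathcal K.\tag{5}$$

**Proposition 6 (Exact coverage from a fixed point).** *Suppose $\mathcal H$ is finite-dimensional and $rg\in\mathcal H$ for all $g\in\mathcal K$. For every $\lambda>0$, equation (5) has a solution. Every solution satisfies $\mathbb E_1[(h_m-m)^2]^{1/2}\le1/(2\lambda)$ and*
$$\mathbb E_2\big[g(X)\big(\mathbf 1[S\le h_m(X)]-(1-\alpha)\big)\big]=0\qquad\text{for all }g\in\mathcal K.$$

The proof is in Appendix F. When $\mathcal K$ consists of the constants, we only need $r\in\mathcal H$, and (5) is the scalar equation $m=\mathbb E_2h_m$. Coverage is then exact for every $\lambda$. As $\lambda\to\infty$, the threshold tends to the target $(1-\alpha)$-quantile of $S$, provided that this quantile is unique. When $\mathcal K$ also contains indicators of possibly overlapping groups, we obtain exact group-conditional coverage in the target.

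### 4.2 Finite sample setting

The empirical penalty $\hat R$ need not decrease along $r$. However, its downward drift is largest exactly where its fluctuations are largest, so the possible increase is of second order. In this subsection the features need not be bounded, and the scores may have any distribution.

**Theorem 7 (Coverage with an estimated penalty).** *Let $\mathcal H$ be a $d$-dimensional linear class containing $r$. Suppose $r\le B$, and let $N=\min\{n_2,n_3\}$.*

*(i) For every $n_1$, Algorithm 1 and an independent test point from $\mathbb P_2$ satisfy*
$$\mathbb P\big[Y_{\rm test}\in\hat C(X_{\rm test})\big]\ge1-\alpha-\lambda B\,\frac{d\log(2N+1)}N .$$

*(ii) There is a universal constant $C$ such that, with probability at least $1-2\delta$, every minimizer $\hat h$ of the unaugmented objective $\frac1{n_1}\sum_{i\le n_1}\ell_\alpha(h(X_i),S_i)+\lambda\hat R(h)$ satisfies*
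$$\operatorname{gap}(\hat h)\ge-CB\sqrt{\frac{d+\log(1/\delta)}{n_1}}-\lambda B\,\frac{d\log(2N+1)+\log(1/\delta)}N .$$

The proof is in Appendix G. For comparison, the error term in the main theorem of Joshi et al. (2025) has order
$$\lambda N^{-1/4}+(\lambda n_1)^{-1/4}+\lambda^{1/2}n_1^{-1/4}.$$
Their result assumes large samples, a bounded conditional score density, and bounded, well-conditioned features. Its constants depend on these bounds in place of $d$. For fixed $d$, $B$ and $\lambda$, part (ii) improves both exponents without these assumptions, and part (i) has no term in $n_1$. The two penalties differ, so their values of $\lambda$ are not on a common scale. Neither guarantee bounds the size of the prediction sets.

## 5 Discussion and future work

A penalty on the profile of a threshold is safe when it respects the order (3). Many penalties do, but none that is nonconstant is exact. At a given strength, the best penalty improves on ignoring the target by only a constant factor. A fixed-point equation uses target data more effectively.

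Our results assume that $r\in\mathcal H$, and the converse results allow scores with any bounded range. The converse in Theorem 1 also uses arbitrarily large likelihood ratios. What is the corresponding order when a bound on $r$ is known? It would also be useful to compare safe penalties by the size of their prediction sets, and to analyze the fixed-point method in finite samples. We have not evaluated these methods empirically.

## A From coverage to monotonicity

Given a shift, append to the features an independent coordinate $U$, uniform on $[0,1]$ in both domains. This does not change the law of $r$. For $\varepsilon>0$, define
$$R_\varepsilon(h)=R(h+\varepsilon U).$$
The profile of $h+\varepsilon U$ is obtained from that of $h$ by convolution, so $R_\varepsilon$ is again a regularizer. If $R$ is regular, then $R_\varepsilon$ is continuous at *every* profile. Moreover, $R_\varepsilon(z)\to R(z)$ as $\varepsilon\to0$ at each continuity point $z$ of $R$.

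**Lemma 8.** *Let $R$ be regular. Fix a shift, a bounded $h$, numbers $\varepsilon,t_0>0$, and $\kappa\in\mathbb R$. Suppose that*
$$R_\varepsilon(h+t_0r)-R_\varepsilon(h)>\kappa t_0 .$$
*Then for all sufficiently small $\lambda>0$, there is an instance on the extended shift in which (2) has a minimizer, and every minimizer has gap less than $-\kappa\lambda$. The same statement holds with both inequalities reversed.*

*Proof.* Put $q_t=h+\varepsilon U+tr$ for $t\in[0,t_0]$, and let $\mathcal H=\operatorname{span}\{1,r,q_0\}$. Every element of $\mathcal H$ with a nonzero coefficient on $q_0$ has an atomless source law. Hence $R$ is continuous on a neighborhood in $\mathcal H$ of the segment $\{q_t\}$.

In instance $t$, let $S=q_t(X)+W-(1-\alpha)$, where $W$ is an independent uniform variable on $[0,1]$. Up to an additive constant, the objective in (2) is
$$J_t(g)=\mathbb E_1\psi(g-q_t)+\lambda R(g),$$
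where $\psi(0)=0$ and $\psi'(u)=\mathbb P[W\le u+1-\alpha]-(1-\alpha)$. The function $\psi$ is convex, Lipschitz, continuously differentiable, and positive away from zero.

Fix a small $\eta>0$. By convexity, compactness of spheres in $\mathcal H$, and the growth condition, there are constants $c_\eta,C_\eta>0$, independent of $t$, such that
$$\mathbb E_1\psi(g-q_t)\ge c_\eta\|g-q_t\|_\infty,\qquad R(g)-R(q_t)\ge-C_\eta\|g-q_t\|_\infty$$
whenever $\|g-q_t\|_\infty\ge\eta$. For $\lambda<c_\eta/C_\eta$, all such $g$ have $J_t(g)>J_t(q_t)$. Therefore minimizers exist and lie within $\eta$ of $q_t$.

Let $V(t)=\min_gJ_t(g)$. Then
$$\min_{\|g-q_t\|_\infty\le\eta}R(g)\le V(t)/\lambda\le R(q_t).$$
Since $\eta$ is arbitrary, $V(t)/\lambda\to R(q_t)$ as $\lambda\to0$. So for small $\lambda$ we have $V(t_0)-V(0)>\kappa\lambda t_0$. As $V$ is Lipschitz, it has a derivative $V'(t)>\kappa\lambda$ at some $t\in(0,t_0)$.

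Let $g$ be any minimizer of $J_t$. The function $s\mapsto J_s(g)-V(s)$ is nonnegative and vanishes at $s=t$. Hence
$$V'(t)=-\mathbb E_1[r\,\psi'(g-q_t)]=-\operatorname{gap}(g).$$
The reversed statement follows in the same way. ∎

## B Proofs of Theorem 1 and Corollary 2

**(a) implies (b).** Let $\tilde h=h+tr$ with $t>0$. Since $\tilde h\ge h$, we have $\tilde Q\ge Q$. So $v=(\tilde Q-Q)/t$ is nonnegative and bounded, and its integral is $\mathbb E_1r=1$.

For $u\in(0,1)$, let $\phi_u$ be the function of $h$ that equals one above a cutoff, zero below it, and a constant in $[0,1]$ at the cutoff, with $\mathbb E_1\phi_u=u$. Then
$$\mathbb E_1[h\phi_u]=\int_0^uQ,\qquad\mathbb E_1[r\phi_u]=\rho(u).$$
Also, $\phi_u$ maximizes $\mathbb E_1[h\phi]$ among $[0,1]$-valued $\phi$ with mean $u$. Define $\tilde\phi_u$ likewise for $\tilde h$. Using each test as a competitor for the other gives
$$\int_0^u\tilde Q\ge\mathbb E_1[\tilde h\phi_u]=\int_0^uQ+t\rho(u),$$
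$$\int_0^uQ\ge\mathbb E_1[h\tilde\phi_u]=\int_0^u\tilde Q-t\tilde\rho(u).$$
These are the inequalities in (3), so (a) applies.

**(b) implies (c).** At a local minimizer $h$, for small $t>0$,
$$L(h+tr)-L(h)\ge\lambda\big(R(h)-R(h+tr)\big)\ge0 .$$
Now use (1).

**The converse.** Let $R$ be regular and safe. By Lemma 8 with $\kappa=0$, each $R_\varepsilon$ satisfies (b). We show that $R_\varepsilon$ satisfies (a). Letting $\varepsilon\to0$ then gives the claim.

*Step 1: raising the target law.* Let $(\mu,\nu)$ and $(\mu,\nu^+)$ be profiles with $\nu^+$ stochastically larger than $\nu$. We claim that
$$R_\varepsilon(\mu,\nu^+)\le R_\varepsilon(\mu,\nu).\tag{6}$$
Let $\Gamma$ be the law of a coupling $(A,A^+)$ of $\nu$ and $\nu^+$ with $A\le A^+$. For $\delta\in(0,1)$, put $D=A^+-A+\delta$. Take the feature space to be the disjoint union of the supports of $\Gamma$ and $\mu$, with the following choices.

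- On the first part, the source measure is $(\delta^2/D)\,d\Gamma$, of total mass $p\le\delta$. There, $r=D/\delta^2$ and $h=A$.
- On the second part, the source measure is $(1-p)\mu$. There, $r=0$ and $h(x)=x$.

The target is then $\Gamma$. The function $h+\delta^2r$ equals $A^++\delta$ on the first part and $h$ on the second. As $\delta\to0$, the profiles of $h$ and $h+\delta^2r$ converge to $(\mu,\nu)$ and $(\mu,\nu^+)$, respectively. Property (b) and continuity of $R_\varepsilon$ give (6).

*Step 2: moving the quantiles.* Let $z\preceq\tilde z$, with $t$ and $v$ as in (3). Take $\mathcal X=(0,1)$ with uniform source, and set $r=v$ and $h=Q$. Then $h+tr=\tilde Q$. Denote the profiles of these two functions by $(\mu,\nu^\circ)$ and $(\tilde\mu,\tilde\nu^\circ)$.

For $x\in\mathbb R$, the set $\{Q>x\}$ is an initial interval of $(0,1)$, of length $u$ say. Therefore
$$\nu(x,\infty)=\rho(u)\le\int_0^uv=\nu^\circ(x,\infty).$$
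In the same way, $\tilde\nu^\circ(x,\infty)\le\tilde\nu(x,\infty)$. Applying (6), then (b), then (6) again,
$$R_\varepsilon(z)\ge R_\varepsilon(\mu,\nu^\circ)\ge R_\varepsilon(\tilde\mu,\tilde\nu^\circ)\ge R_\varepsilon(\tilde z).\qquad∎$$

**Proof of Corollary 2.** (i) Sufficiency holds because $z\preceq\tilde z$ implies $\rho\le\tilde\rho$. For necessity, realize two ROC curves $\rho\le\tilde\rho$ with the same uniform $\mu$. These profiles are continuity points of $R$, and they are ordered with $t=0$.

(ii) This $R$ is continuous. By Theorem 1, it is safe if and only if, for all shifts and all $h$,
$$\mathbb E_1\big[F'(h)r-G'(h)r^2\big]\le0.\tag{7}$$
Under the stated condition, and since $\mathbb E_1r=1$, the left-hand side is at most $-\mathbb E_1\big(r\sqrt{G'(h)}-k\big)^2$.

Conversely, assume (7). A target concentrated on one point, where $h=x$ and $r=M$, gives $F'(x)\le MG'(x)$ for all $M\ge1$. Hence $G'\ge0$. Put $s=\sqrt{G'}$.

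Given a finitely supported $\nu$ and $\delta>0$, take $h(x)=x$, the ratio $r=\int(s+\delta)\,d\nu\big/(s+\delta)$, and the source $d\nu/r$. Then (7) gives $\int F'\,d\nu\le\big(\int(s+\delta)\,d\nu\big)^2$. Letting $\delta\to0$ shows that the convex hull of the points $(s(x),F'(x))$ avoids the open convex set $\{(s,y):y>s^2\}$.

A line separates these two sets. It cannot be vertical, and we may raise it until it touches the parabola. This gives $F'\le2ks-k^2$ for some $k\in\mathbb R$. If $k<0$, then $k=0$ also works.

(iii) The ROC curve of $(\mu,\nu)$ lies above the diagonal, so $(\mu,\mu)\preceq(\mu,\nu)$. Both profiles are continuity points, and Theorem 1 applies. ∎

## C Proof of Theorem 3

By Lemma 8 with $\kappa=0$, used in both directions,
$$R_\varepsilon(h+tr)=R_\varepsilon(h)\qquad\text{for all }t\in\mathbb R,\tag{8}$$
whenever $1/B\le r\le B$.

First consider a profile whose source law has $k$ atoms $x_1,\dots,x_k$ and no other mass, with ratios $v_i=\bar r(x_i)\in[1/B,B]$. We show by induction on $k$ that $R_\varepsilon$ has the same value there as at $(\delta_0,\delta_0)$. For $k=1$ we have $v_1=1$, and this is (8).

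Let $k\ge2$, and suppose that $v_i\ne v_j$ for some $i,j$. Realize the profile on $k$ points with $r=v_i$ at point $i$, and apply (8) with $t=(x_j-x_i)/(v_i-v_j)$. Atoms $i$ and $j$ collide, so the new profile has fewer than $k$ atoms. Its ratios are averages of the old ones and remain in $[1/B,B]$. The induction hypothesis applies.

Otherwise all $v_i$ equal one. Split the first atom into two halves with ratios $1\pm\delta\in[1/B,B]$, where $\delta>0$. This does not change the profile. Apply (8) with $t=(x_2-x_1)/\delta$. The faster half meets the second atom, while the slower half lies elsewhere. The new profile has at most $k$ atoms, and one of them has ratio greater than one. This reduces to the previous case.

A general profile with $1/B\le\bar r\le B$ is a limit of such finite profiles, obtained by rounding $h$ to finer and finer grids. By continuity, $R_\varepsilon$ is constant on all these profiles. Now let $\varepsilon\to0$. ∎

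## D Proof of Theorem 4

**Lower bounds.** We may assume that $\Delta=\Delta_\chi(R)$ is finite. Lemma 8, with $\kappa=\pm\Delta$, gives
$$|R_\varepsilon(h+tr)-R_\varepsilon(h)|\le\Delta|t|\qquad\text{whenever }\operatorname{Var}_1(r)\le\chi^2.\tag{9}$$
Let $\sigma$ be as in the definition of strength. Below, $R(c+\sigma Z)$ and $R(c)$ denote values in the absence of shift.

For (ii), let the pair $(Z,T)$ have the following source law.

| $(Z,T)$ | $(1,1)$ | $(-1,1)$ | $(-1,-3/2)$ |
|---|---|---|---|
| Probability | $1/2$ | $1/10$ | $2/5$ |

Then $Z$ is a random sign, and
$$\mathbb E_1[T-Z\mid Z]=0,\qquad\mathbb E_1[T-Z\mid T]=T/3,\qquad\operatorname{Var}_1(T-Z)=1/2 .$$
Define
$$r=1+\sqrt2\chi(T-Z),\qquad r^\circ=\mathbb E_1[r\mid T]=1+\frac{\sqrt2\chi}3T,\qquad\tau=\frac\sigma{\sqrt2\chi}.$$
Both $r$ and $r^\circ$ are positive, have mean one, and have variance at most $\chi^2$. Since $\mathbb E_1[r\mid Z]=1$, the function $c+\sigma Z$ has the same profile under $r$ as under no shift. Next,
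$$c+\sigma Z+\tau r=c+\tau+\sigma T.$$
This is a function of $T$, so it has the same profile under $r$ and $r^\circ$. Finally,
$$c+\tau+\sigma T-3\tau r^\circ=c-2\tau .$$
Apply (9) to the two moves and let $\varepsilon\to0$. This gives $R(c+\sigma Z)\le R(c-2\tau)+4\Delta\tau$.

Starting from $c-\sigma Z$, which has the same profile, and reversing both moves gives $R(c+\sigma Z)\le R(c+2\tau)+4\Delta\tau$. Add this inequality at $c$ to the previous one at $c+2\tau$:
$$\big[R(c+\sigma Z)-R(c)\big]+\big[R(c+2\tau+\sigma Z)-R(c+2\tau)\big]\le8\Delta\tau .$$
The left-hand side is at least $2\sigma$. Hence $\Delta\ge\sigma/(4\tau)=\chi/(2\sqrt2)$.

For (i), use the ratios $r_\pm=1\mp\chi Z$. They satisfy $c+\sigma Z\pm(\sigma/\chi)r_\pm=c\pm\sigma/\chi$. Since $R$ ignores the target, (9) gives
$$R(c+\sigma Z)\le R(c\pm\sigma/\chi)+\Delta\sigma/\chi .$$
Adding as before yields $\Delta\ge\chi$.

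**Upper bounds.** If $t\mapsto R(h+tr)$ is always $\Delta$-Lipschitz, then (1) gives $|\operatorname{gap}(h)|\le\lambda\Delta$ at every minimizer. For $R=\operatorname{sd}_1$, the triangle inequality gives this property with $\Delta=\chi$.

The function $f$ is continuous, with values in $[0,1]$ and $f(0)=1$. So $R^\star$ is continuous and regular, and has strength one. Write $f_\circ=2\sqrt2f$, and fix a shift with $\theta=\operatorname{Var}_1(r)/\chi^2\in(0,1]$. If instead $\theta=0$, then $R^\star(h+tr)$ is constant in $t$.

Let $s$ and $w$ be the source standard deviation and the statistic $w$ of $h+tr$. Then
$$\chi sw=\operatorname{Cov}_1(h+tr,r),$$
which vanishes for only one value of $t$. For all other $t$, we have $w^2\le\theta$ by Cauchy–Schwarz, and
$$\frac{ds}{dt}=\chi w,\qquad\frac{dw}{dt}=\frac{\chi(\theta-w^2)}s .$$
The function $f_\circ$ is continuously differentiable away from zero, so
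$$\frac d{dt}R^\star(h+tr)=\frac\chi{2\sqrt2}\Big[wf_\circ(w)+(\theta-w^2)f_\circ'(w)\Big].$$
We show that the bracket lies in $[-1,1]$. It is odd in $w$, so take $w>0$. There $f_\circ'<0$, and the bracket lies between $wf_\circ+(1-w^2)f_\circ'$ and $wf_\circ$.

- For $w\le1/\sqrt3$, the lower end equals $-1$. The upper end is $2\sqrt2\,w\sqrt{1-w^2}-w^2$. This is at most $1$, because $(1+w^2)^2-8w^2(1-w^2)=(1-3w^2)^2\ge0$.
- For $w>1/\sqrt3$, the lower end is $2-w^{-2}\ge-1$, and the upper end equals $1$.

Thus $R^\star(h+tr)$ is $\chi/(2\sqrt2)$-Lipschitz in $t$. The one-sided statement after the theorem follows from $\mathbb E_1[h+tr]=\mathbb E_1h+t$. ∎

## E Proof of Proposition 5

Let $(\mu,\nu)$ be the profile of $h$. For $M\ge1$, consider an auxiliary shift with features $(x,e)$, where $x\sim\mu$ and $e$ is an independent Bernoulli$(1/M)$ variable under the source. Let the ratio be $Me\,\bar r(x)$ where $b(x)<0$, and $\bar r(x)$ elsewhere. The threshold $(x,e)\mapsto x$ has profile $(\mu,\nu)$. Differentiating property (b) for this shift gives
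$$\int(a\bar r-b\bar r^2)\,d\mu+(M-1)\int b_-\bar r^2\,d\mu\le0,$$
where $b_-=\max\{-b,0\}$. Letting $M\to\infty$ shows that $b\ge0$ $\nu$-almost everywhere. Taking $M=1$ shows that $\int(b\bar r^2-a\bar r)\,d\mu\ge0$.

In the original instance, stationarity in the direction $r$ and (1) give
$$\frac{\operatorname{gap}(h)}\lambda=\mathbb E_1[b(h)r^2-a(h)r]=\mathbb E_1[b(h)\operatorname{Var}_1(r\mid h)]+\int(b\bar r^2-a\bar r)\,d\mu .$$
This proves (4).

Suppose $R$ depends only on the ROC curve. For Lipschitz $\phi$ and small $|t|$, the map $x\mapsto x+t\phi(x)$ is strictly increasing, so $R(h+t\phi(h))=R(h)$. Hence $\int\phi\,(a-b\bar r)\,d\mu=0$ for all such $\phi$. It follows that $a=b\bar r$ $\mu$-almost everywhere, and (4) is an equality.

If $\mathcal H$ contains all bounded functions, stationarity means that
$$\pi_h-(1-\alpha)=\lambda\big(b(h)r-a(h)\big)\quad\text{almost surely}.$$
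Thus $\operatorname{sd}_1(\pi_h\mid h)=\lambda|b(h)|\operatorname{sd}_1(r\mid h)$. Where $b(h)<0$, we have $\bar r(h)=0$ almost surely, and so $\operatorname{sd}_1(r\mid h)=0$. The last claim follows. ∎

## F Proof of Proposition 6

The objective defining $h_m$ is strongly convex. Its minimizer is a proximal map of $m$, and hence is continuous in $m$. The first-order condition is
$$\mathbb E_1\big[g(\pi_{h_m}-(1-\alpha))\big]=2\lambda\,\mathbb E_1[g(m-h_m)]\qquad\text{for all }g\in\mathcal H .$$
Taking $g=m-h_m$ and applying Cauchy–Schwarz gives the norm bound. Replacing $g$ by $rg$, for $g\in\mathcal K$, gives
$$\mathbb E_2\big[g(\pi_{h_m}-(1-\alpha))\big]=2\lambda\,\mathbb E_2[g(m-h_m)].\tag{10}$$
So (5) is equivalent to the coverage identities.

It remains to find a solution. Let $\mathcal K_0$ be a complement in $\mathcal K$ of the functions that vanish $\mathbb P_2$-almost surely, equipped with the $L^2(\mathbb P_2)$ inner product. For $m\in\mathcal K_0$, let $\Lambda(m)$ be the projection of $m-h_m$ onto $\mathcal K_0$. The map $\Lambda$ is continuous, and its zeros solve (5).

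By the norm bound and finite dimensionality, there is an $M$ with $\|h_m-m\|_\infty+\|S\|_\infty\le M$ for all $m$. Thus $\pi_{h_m}=1$ where $m>M$, and $\pi_{h_m}=0$ where $m<-M$. By (10),
$$2\lambda\,\mathbb E_2[m\Lambda(m)]=\mathbb E_2\big[m(\pi_{h_m}-(1-\alpha))\big]\ge\alpha\,\mathbb E_2|m|-2M .$$
This is positive on a sufficiently large sphere in $\mathcal K_0$. By Brouwer's theorem, a continuous vector field that points outward on a sphere has a zero inside it. ∎

## G Proof of Theorem 7

We use two standard facts. First, if $f$ ranges over a $d$-dimensional linear space and $f_0$ is fixed, the sets $\{f+f_0>0\}$ have VC dimension at most $d$ (Wenocur and Dudley, 1981). Second, a class of VC dimension at most $d$ selects at most $(n+1)^d$ subsets of any $n$ points, and its Rademacher complexity is $O(\sqrt{d/n})$ (see Vershynin, 2018, Section 8.3).

**Lemma 9.** *Let $\xi=\sup_{h\in\mathcal H,\,t>0}\big(\hat R(h+tr)-\hat R(h)\big)/t$. Then $\mathbb E\,e^{N\xi/B}\le(2N+1)^d$.*

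*Proof.* Following Hoeffding (1963), write $\hat R$ as an average, over all matchings of $N$ target points with $N$ source points, of the corresponding paired statistics. The quantity $e^{N\xi/B}$ is a convex function of $\hat R$. So it suffices to treat a single matching, with independent pairs $(X'_j,X''_j)$ for $j\le N$.

Put $D_j=r(X'_j)-r(X''_j)$ and $I(h)=\{j:|h(X'_j)-h(X''_j)|<\omega\}$. For the paired statistic,
$$\hat R(h+tr)-\hat R(h)=-\frac1N\int_0^t\sum_{j\in I(h+sr)}D_j\,ds .$$
Since $r\in\mathcal H$, we get
$$N\xi\le\max_{I\in\mathcal I}\sum_{j\in I}(-D_j),\qquad\mathcal I=\{I(h):h\in\mathcal H\}.$$
The set $I(h)$ is determined by which of the $2N$ ordered pairs $(x,x')\in\{(X'_j,X''_j),(X''_j,X'_j)\}_j$ satisfy $h(x)-h(x')<\omega$. Hence $|\mathcal I|\le(2N+1)^d$. Moreover, $\mathcal I$ depends only on the *unordered* pairs.

Condition on the unordered pairs. The $D_j$ remain independent. If pair $j$ has ratio values $u\ge v$, then $u>0$ almost surely, and $D_j$ equals $u-v$ with probability $u/(u+v)$ and $v-u$ otherwise. Write $\theta=(u-v)/B$. The conditional mean of $e^{-D_j/B}$ is
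$$\frac{ue^{-\theta}+ve^\theta}{u+v}=1-\frac{(1-e^{-\theta})(u-ve^\theta)}{u+v}\le1 .$$
Here $ve^\theta\le u$ because $xe^{-x/B}$ is increasing on $[0,B]$. Thus $\exp(-\sum_{j\in I}D_j/B)$ has conditional mean at most one for each $I\in\mathcal I$. Summing over $\mathcal I$ proves the lemma. ∎

Now let $\hat h$ minimize the average pinball loss on $n$ labeled points plus $\lambda\hat R$. Since $r\ge0$, the right derivative of $t\mapsto\ell_\alpha(c+tr(x),s)$ at zero is $r(x)(\mathbf 1[s\le c]-(1-\alpha))$. Comparing $\hat h$ with $\hat h+tr$ as $t\downarrow0$ gives
$$\frac1n\sum_{i=1}^nr(X_i)\big(\mathbf 1[S_i\le\hat h(X_i)]-(1-\alpha)\big)\ge-\lambda\xi.\tag{11}$$

For (i), take $n=n_1+1$, with all labeled points drawn from $\mathbb P_1$ independently of the unlabeled data. By symmetry, the left-hand side of (11) has the same expectation as its last summand. By a change of measure in the last point, this expectation is $\mathbb P[Y_{\rm test}\in\hat C(X_{\rm test})]-(1-\alpha)$. Lemma 9 and Jensen's inequality give $\mathbb E\xi\le Bd\log(2N+1)/N$, which proves (i).

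For (ii), take $n=n_1$. By Lemma 9 and Markov's inequality, with probability at least $1-\delta$,
$$\xi\le B\,\frac{d\log(2N+1)+\log(1/\delta)}N .$$
The sets $\{(x,s):s\le h(x)\}$, for $h\in\mathcal H$, have VC dimension at most $d$, and $0\le r\le B$. Symmetrization, contraction and the bounded differences inequality therefore show that, with probability at least $1-\delta$, the average in (11) is within
$$CB\sqrt{\frac{d+\log(1/\delta)}{n_1}}$$
of its population value, uniformly over $\mathcal H$. The population value at $\hat h$ is $\operatorname{gap}(\hat h)$. Combining the two events with (11) proves (ii). ∎
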